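\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\epsilon}

\begin{document}

\title[The DG method of optimal control problems and its jump correction]
{Improved error estimates for the discontinuous Galerkin method of optimal control problems and its jump correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49M25, 49K15, 65L60, 65L70}

\begin{abstract}
We study the semi-discrete discontinuous Galerkin method of degree $r$ for a nonlinear optimal control problem of ordinary differential equations with box constraints, on arbitrary meshes. For a state and an adjoint state in $W^{k,\infty}$, the estimate of Choi and Choi has order $\min\{r+1,k\}$. Assuming quadratic growth, smooth data and a continuous optimal control, we show that one can always take $k\ge2$, and that the order in $L^p$ is at least $\min\{r+1,k+1/p\}$. If no two control components share a junction time, a correction by half of the jumps gives order $\min\{r+1,k+2\}$ at the nodes, and uniformly after a local post-processing. This yields fourth order for $r\ge3$, even with infinitely many junctions. For piecewise Lipschitz controls with jumps, under a growth condition for broken extremals and for $r\ge1$, the correction raises the order in $L^1$ from one to two. Examples show that the exponents for $k=2$ are sharp and that the uncorrected method does not reach the higher orders.
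\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the accuracy of discontinuous Galerkin (DG) time stepping for the optimal control problem (OCP)
\begin{equation}\label{ocp}
\mbox{Minimize } j(u):=\int_0^T g(t,x(t),u(t))\,dt
\end{equation}
subject to
\begin{equation}\label{ode}
x'(t)=f(t,x(t),u(t))\quad\mbox{a.e. on } I:=(0,T),\qquad x(0)=x_0,\qquad u\in\U .
\end{equation}
The state takes values in $\R^d$, and $\U$ consists of the measurable functions with values in a compact set $U\subset\R^m$. Unless stated otherwise, $U=\prod_{i=1}^m[a_i,b_i]$ with $a_i<b_i$.

High order discretizations of OCPs are well understood for smooth solutions \cite{Hag}. An optimal control, however, typically has a kink where it meets a bound. For meshes that ignore these junctions, Dontchev, Hager and Veliov \cite{DHV00} proved second order convergence of Runge--Kutta schemes, assuming coercivity and that the derivative of the control has bounded variation. The higher rates for Radau collocation in \cite{HHMRW} need smoothness inside every mesh interval. Springer and Vexler \cite{SpV} reached third order for linear-quadratic parabolic problems. For bang-bang controls, first order is known for nonlinear systems \cite{AFS,OV}, and second order for a class of linear-quadratic problems \cite{ScV}. One can also adapt the nodes to the switching times \cite{AHR,HLE}; here the mesh is given in advance.

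The closest work is that of Choi and Choi \cite{CC}, who discretize \eqref{ode} by the DG method of degree $r$. They assume $j''(\bar u)(v,v)\ge\gamma\|v\|_{L^2}^2$ for all $v$ and impose a bound on the total variation of the controls. Their main estimate \cite[Theorem 2.4]{CC} reads
\begin{equation}\label{old}
\|\bar u_h-\bar u\|_{L^2(I)}=O(h^{\min\{r+1,k\}})
\end{equation}
when the optimal state and its adjoint belong to $W^{k,\infty}$. A kink generally limits $k$ to $2$.

We first replace their hypotheses by quadratic growth, drop the bound on the variation, and prove a pointwise error estimate. For smooth data and a continuous control, it improves \eqref{old} by half an order whenever $k\le r$. We then show that a further order is lost through the dissipation of the DG method, and we recover it by a correction that adds no unknowns. The orders are listed below, each to be capped at $r+1$.
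\begin{center}
\begin{tabular}{l|c|c}
 & DG method & corrected method\\ \hline
continuous scalar control, in $L^2$ & $k+1/2$ & $k+3/2$\\
continuous control, state and adjoint at the nodes & $k+1$ & $k+2$\\
control with jumps, in $L^1$ & $1$ & $2$
\end{tabular}
\end{center}
All entries require smooth data and a growth condition. The order $k+2$ also requires that different control components have no common junction time, and it extends to the control in $L^\infty$ after post-processing. To our knowledge, the orders four (kinks) and two (jumps) are new for nonlinear problems on such meshes. As in \eqref{old}, the integrals are evaluated exactly and the control is not discretized, in the sense of Hinze \cite{Hin}.

The gain has the following source. At a junction, the pair of state and adjoint is nonsmooth in a direction orthogonal to the gradient of the switching function. This orthogonality is familiar from singular control theory \cite{Goh}. If both equations are approximated by the same linear operator, the leading error keeps that direction and does not affect the switching function. The DG method uses two different operators, and the correction makes them equal.

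We write $\|\cdot\|_p$ for the norm of $L^p(I)$ and $(\cdot,\cdot)_J$ for the inner product of $L^2(J)$. As in \cite{CC}, we always assume that
\begin{equation}\label{data}
f,g\in C([0,T];W^{3,\infty}(\R^d\times B))\quad\mbox{for every ball } B\subset\R^m .
\end{equation}
For $z=(x,\lambda)\in\R^{2d}$ we put
\[
H(t,z,v):=g(t,x,v)-\lambda\cdot f(t,x,v),\qquad \Phi:=(f,\pa_xH)=\JJ\pa_zH,
\]
where $\JJ(y_1,y_2):=(-y_2,y_1)$. Note that $c\cdot\JJ c=0$ for every $c$. The state and the adjoint state of $u$ form the solution $z(u)$ of
\[
z'=\Phi(t,z,u),\qquad x(0)=x_0,\qquad\lambda(T)=0 .
\]
Constants, including those in $O(\cdot)$ and in the phrase ``for small $h$'', may depend on the problem and on $r$, but never on the mesh.

Section \ref{sec2} describes the two schemes and states the results. Section \ref{sec3} treats the adjoint states, and Section \ref{sec4} draws the consequences of the growth conditions. The main theorems are proved in Sections \ref{sec5} and \ref{sec6}, and Section \ref{sec7} gives lower bounds. Two auxiliary lemmas are proved in the appendices.

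\section{DG formulation}\label{sec2}

Let $0=t_0<\dots<t_N=T$ be any mesh, with cells $I_n=(t_{n-1},t_n)$ of length $h_n$, and let $h=\max h_n$. For $r\ge0$, let $P^r$ be the polynomials of degree at most $r$, with $P^{-1}=\{0\}$. Let $X_h^r$ be the space of $\R^d$-valued functions that belong to $P^r$ on each cell. For $X\in X^r_h$ we write $X_n^\pm$ for the one-sided limits at $t_n$ and $[X]_n=X_n^+-X_n^-$, where $X_0^-:=x_0$. Let $\ell_n$ be the Legendre polynomial of degree $r$ on $I_n$ with $\ell_n(t_{n-1})=1$.

Given $\nu\in\{0,1\}$ and $u\in\U$, we seek $X\in X_h^r$ such that, on each cell,
\begin{equation}\label{dg}
\begin{aligned}
(X',\varphi)_{I_n}+[X]_{n-1}\cdot\varphi^+_{n-1}&=(f(\cdot,x_h,u),\varphi)_{I_n}\qquad\forall\,\varphi\in X_h^r,\\
x_h&=X-\tfrac{1-\nu}{2}\,[X]_{n-1}\,\ell_n .
\end{aligned}
\end{equation}
The discrete cost is $j_h(u):=\int_0^Tg(t,x_h,u)\,dt$. The choice $\nu=1$ is the \emph{DG method} of \cite{CC}, and we call $\nu=0$ the \emph{corrected method}. Gauss quadrature would turn the latter into the Gauss Runge--Kutta method. Symplectic Galerkin integrators of this kind are known \cite{TS}, as is the role of symplecticity for adjoint equations \cite{San}. Our contribution is the error analysis.

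On $I_n$, let $P$ be the $L^2$-projection onto $P^r$, let $K\phi(t)=\int_{t_{n-1}}^t\phi\,ds$, and define
\[
\E_\nu\phi:=K\phi-PKP\phi-\frac\nu2\Big(\int_{I_n}\phi\,\ell_n\,dt\Big)\ell_n,\qquad \nu\in\{-1,0,1\}.
\]

\begin{lem}\label{lemE}
The scheme \eqref{dg} is equivalent to
\[
\hat x'=f(t,x_h,u),\qquad \hat x(0)=x_0,\qquad x_h=\hat x-\E_\nu\hat x',
\]
and $\hat x(t_n)=X_n^-$. The operator $\E_\nu$ vanishes on $P^{r-1}$, its adjoint in $L^2(I_n)$ is $-\E_{-\nu}$, and
\begin{equation}\label{Ebound}
\|\E_\nu y'\|_{L^\infty(I_n)}\le C\inf_{\pi\in P^r}\|y-\pi\|_{L^\infty(I_n)}\le C\|y'\|_{L^1(I_n)} .
\end{equation}
In particular, $\E_\nu\phi$ has mean zero on every cell if $r\ge1$.
\end{lem}

\begin{proof}
Given $\phi\in L^1(I)$, put $\hat x=x_0+\int_0^t\phi$ and $Y=\hat x(t_{n-1})+KP\phi\in P^{r+1}$ on $I_n$. Let $L_i$ be the Legendre polynomials on $I_n$ with $L_i(t_n)=1$. Since $(L_{r+1}',L_r)_{I_n}=2$, the coefficient of $L_{r+1}$ in $Y$ is $\alpha=\frac12\int_{I_n}\phi L_r$. Hence
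\[
X:=\hat x-\E_1\phi=Y-\alpha(L_{r+1}-L_r).
\]
Thus $X_n^-=Y(t_n)=\hat x(t_n)$, and $X-Y$ is orthogonal to $P^{r-1}$. Integration by parts gives
\[
(X',\varphi)_{I_n}+[X]_{n-1}\cdot\varphi_{n-1}^+=(Y',\varphi)_{I_n}=(\phi,\varphi)_{I_n}.
\]
This square linear system is solvable for every right-hand side, so $X$ is its only solution. Testing with $\ell_n$ gives $[X]_{n-1}=\int_{I_n}\phi\ell_n$, and the equivalence follows.

Clearly $\E_\nu$ vanishes on $P^{r-1}$. The operator $K+K^*$ maps $\phi$ to the constant $\int_{I_n}\phi$, so it equals $P(K+K^*)P$. This proves $\E_\nu^*=-\E_{-\nu}$. Finally, integration by parts gives $|(y',\varphi)_{I_n}|\le C\|y\|_{L^\infty(I_n)}\|\varphi\|_{L^\infty(I_n)}$ for $\varphi\in P^r$. Hence $\|\E_\nu y'\|_{L^\infty(I_n)}\le C\|y\|_{L^\infty(I_n)}$, which we apply to $y-\pi$.
\end{proof}

Accordingly, we define the discrete state and adjoint $z_h(u)=(x_h,\lambda_h)$, and their continuous reconstruction $\hat z(u)=(\hat x,\hat\lambda)$, by
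\begin{equation}\label{sys}
\hat z'=\Phi(t,z_h,u),\quad \hat x(0)=x_0,\quad\hat\lambda(T)=0,\qquad z_h=\hat z-\RR\hat z',
\end{equation}
where $\RR:=\operatorname{diag}(\E_\nu,\E_{-\nu})$. For the corrected method, $\RR$ acts as $\E_0$ on all $2d$ components.

Fix $\bar u\in\U$, and put $\bar z=z(\bar u)$ and $\bar q=\pa_uH(\cdot,\bar z,\bar u)$. For $\ep>0$ and $\rho\in(0,\infty]$ let
\begin{align*}
U(t)&:=\{v\in U:\ \textstyle\max_i|v_i-\bar u_i(t)|\le\rho\},\\
\N&:=\{u\in\U:\ u(t)\in U(t)\mbox{ a.e.},\ \|u-\bar u\|_2\le\ep\}.
\end{align*}

\noindent\textbf{Assumption 1.} There are $\gamma,\ep>0$ and $\rho\in(0,\infty]$ such that
\[
j(u)\ge j(\bar u)+\gamma\|u-\bar u\|_2^2\qquad\forall\,u\in\N .
\]

By Taylor's formula in $L^\infty$, the hypotheses of \cite{CC} imply Assumption 1 for small $\rho$. In \cite[Theorem 4.3]{CC} it is asserted with $\rho=\infty$. That assertion, and with it \eqref{old}, can fail when $\bar u$ has a jump; see Section \ref{exjump}.

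\medskip
\noindent\textbf{Assumption 2.} For an integer $k\ge2$, the functions $f,g$ are of class $C^{k+3}$ in $(t,x,u)$, the control $\bar u$ is continuous, and $\bar z\in W^{k,\infty}(I)$.
\medskip

Under Assumption 1 and for such data, the continuity is automatic if $\rho=\infty$, and the last condition is then automatic for $k=2$ (Lemma \ref{lemreg}). For controls with jumps we use instead a growth condition of the type introduced for broken extremals by Milyutin and Osmolovskii \cite{MO}.

\medskip
\noindent\textbf{Assumption 3.} The set $U$ is any compact set, $\rho=\infty$, and $f,g$ are of class $C^2$ in $(t,x,u)$. The control $\bar u$ is piecewise Lipschitz, with finitely many jumps at points $\tau_l\in I$ and one-sided limits $u_l^-\ne u_l^+$. There are $\gamma,\ep>0$ such that $j(u)\ge j(\bar u)+\gamma\int_0^T\Gamma(t,u(t))\,dt$ on $\N$, where
\[
\Gamma(t,v):=\min\Big\{|v-\bar u(t)|^2,\ \min_{l,\pm}\big(|t-\tau_l|+|v-u_l^\pm|^2\big)\Big\}.
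\]

Our first result provides discrete solutions without convexity or a bound on the variation.

\begin{thm}\label{thm1}
Let $\nu\in\{0,1\}$, and let Assumption 1 or Assumption 3 hold. For small $h$, the function $j_h$ attains its minimum on $\N$. Every minimizer $\bar u_h$ satisfies $\|\bar u_h-\bar u\|_2\le\ep/2$ and
\begin{equation}\label{pmp}
H(t,z_h(\bar u_h)(t),\bar u_h(t))=\min_{v\in U(t)}H(t,z_h(\bar u_h)(t),v)\quad\mbox{a.e.}
\end{equation}
\end{thm}

From now on $h$ is small, $\bar u_h$ is any such minimizer, $\bar z_h:=z_h(\bar u_h)$ and $\hat z_h:=\hat z(\bar u_h)$. If $\rho=\infty$, then $\bar u_h$ is a local solution in the sense of $L^2$. If $\rho<\infty$, the next theorem shows that it is one in the sense of $L^\infty$. Let
\[
E(t):=\inf_{\pi\in P^r}\|\bar z-\pi\|_{L^\infty(I_n)}\qquad\mbox{for } t\in I_n .
\]

\begin{thm}\label{thm2}
Let $\nu\in\{0,1\}$ and let Assumption 1 hold. Then, almost everywhere,
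\begin{equation}\label{ptw}
|\bar u_h-\bar u|+|\bar z_h-\bar z|\le C(E+\|E\|_1),\qquad |\hat z_h-\bar z|\le C\|E\|_1 .
\end{equation}
If Assumption 2 also holds, then for $1\le p\le\infty$
\begin{equation}\label{rate1}
\begin{aligned}
\|\bar u_h-\bar u\|_p+\|\bar z_h-\bar z\|_p&\le Ch^{\min\{r+1,\,k+1/p\}},\\
\|\hat z_h-\bar z\|_\infty&\le Ch^{\min\{r+1,\,k+1\}}.
\end{aligned}
\end{equation}
\end{thm}

Estimate \eqref{ptw} alone gives the rate \eqref{old}, in the maximum norm. To state the main result, define the \emph{junction sets}
\[
Z_i:=\{t\in[0,T]:\ \bar u_i(t)\in\{a_i,b_i\},\ \bar q_i(t)=0\},\qquad 1\le i\le m .
\]
They may be infinite, or even have positive measure. For a function $\zeta$, let $\mathcal M[\zeta](t)$ be a measurably chosen minimizer of $H(t,\zeta(t),\cdot)$ on $U(t)$. In the spirit of \cite{MR,SpV}, we post-process on each cell $I_n$ by
\[
z_h^\sharp(t):=\hat z_h(t_{n-1})+\int_{t_{n-1}}^t\Phi(s,\hat z_h,\mathcal M[\hat z_h])\,ds,\qquad u_h^\sharp:=\mathcal M[z_h^\sharp].
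\]

\begin{thm}\label{thm3}
Let $\nu=0$, let Assumptions 1 and 2 hold, and suppose that $Z_1,\dots,Z_m$ are pairwise disjoint. Then
\begin{equation}\label{rate2}
\max_n|\hat z_h(t_n)-\bar z(t_n)|+\|z_h^\sharp-\bar z\|_\infty+\|u_h^\sharp-\bar u\|_\infty\le Ch^{\min\{r+1,\,k+2\}} .
\end{equation}
If $m=1$, the condition on the junction sets is void, and moreover
\begin{equation}\label{rate3}
\|\bar u_h-\bar u\|_p\le Ch^{\min\{r+1,\,k+1+1/p\}},\qquad1\le p\le\infty .
\end{equation}
\end{thm}

\begin{thm}\label{thm4}
Let Assumption 3 hold. Then $\|\bar u_h-\bar u\|_1\le Ch$ for both methods. If $\nu=0$ and $r\ge1$, then
\[
\|\bar u_h-\bar u\|_1+\|\hat z_h-\bar z\|_\infty\le Ch^2 .
\]
\end{thm}

\section{Adjoint states}\label{sec3}

The first component of $\Phi$ does not depend on $\lambda$. Whenever we apply the Gronwall-type Lemma \ref{gron} to a pair, we apply it first to the state, forward in time, and then to the adjoint, backward in time.

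\begin{lem}\label{lemlip}
For small $h$, system \eqref{sys} has a unique solution, which is bounded uniformly in $u\in\U$. For $u,u^*\in\U$ we have
\begin{gather}
\|z(u)-z(u^*)\|_\infty+\|z_h(u)-z_h(u^*)\|_\infty+\|\hat z(u)-\hat z(u^*)\|_\infty\le C\|u-u^*\|_1,\label{lip}\\
\|z_h(u)-z(u)+\RR z(u)'\|_\infty+\|\hat z(u)-z(u)\|_\infty\le C\|\RR z(u)'\|_1.\label{cons}
\end{gather}
In particular, $\|z_h(u)-z(u)\|_\infty\le Ch$. If also $u+y,\,u^*+y\in\U$ and $\|u-u^*\|_\infty\le h$, then
\begin{equation}\label{second}
\big\|[z_h(u^*+y)-z_h(u^*)]-[z(u+y)-z(u)]\big\|_\infty\le Ch\|y\|_\infty .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{Ebound}, the equation for $\hat x'$ on $I_n$ is a contraction in $L^1(I_n)$ once $\hat x(t_{n-1})$ is given. The same holds for $\hat\lambda'$ once $x_h$ and $\hat\lambda(t_n)$ are given. Lemma \ref{gron} gives the uniform bound. Applied to differences of solutions, it gives \eqref{lip}. With $\hat e=\hat z(u)-z(u)$ we have
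\[
z_h(u)-z(u)=\hat e-\RR\hat e'-\RR z(u)',\qquad|\hat e'|\le C|z_h(u)-z(u)|,
\]
so Lemma \ref{gron} also gives \eqref{cons}.

Let $\xi_h$ and $\xi$ be the two brackets in \eqref{second}, and let $\hat\xi=\hat z(u^*+y)-\hat z(u^*)$. By \eqref{lip}, $|\xi_h|+|\xi|+|\hat\xi'|\le C\|y\|_\infty$. Hence $|\xi_h-\hat\xi|\le Ch\|y\|_\infty$. The points $(z_h(u^*),u^*)$ and $(z(u),u)$ differ by $O(h)$, and $\Phi$ has Lipschitz first derivatives in $(z,v)$ on bounded sets. Therefore $|\hat\xi'-\xi'|\le C|\hat\xi-\xi|+Ch\|y\|_\infty$, and Lemma \ref{gron} yields \eqref{second}.
\end{proof}

The adjoint states give the following formulas for increments of the cost.

\begin{lem}\label{leminc}
Let $u,w\in\U$, put $\Delta_t(\zeta)=H(t,\zeta,w(t))-H(t,\zeta,u(t))$, and let $u^t$ equal $w$ on $(0,t)$ and $u$ on $(t,T)$. Then
\begin{align}
j_h(w)-j_h(u)&=\int_0^T\Delta_t(z_h(u)(t))\,dt+O(\|w-u\|_1^2),\label{inc1}\\
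j_h(w)-j_h(u)&=\int_0^T\Delta_t(z_h(u^t)(t))\,dt .\label{inc2}
\end{align}
The same formulas hold for $j$ and $z$.
\end{lem}

\begin{proof}
Write $z_h(u)=(x_h,\lambda_h)$, $y=x_h(w)-x_h$ and $\hat y=\hat x(w)-\hat x(u)$. Since $\E_\nu^*=-\E_{-\nu}$, we have $(\lambda_h,\hat y')_I+(\hat\lambda',y)_I=\int_0^T(\hat\lambda\cdot\hat y)'\,dt=0$. It follows that
\[
j_h(w)-j_h(u)=\int_0^T\big[H(t,x_h+y,\lambda_h,w)-H(t,x_h,\lambda_h,u)-\pa_xH(t,x_h,\lambda_h,u)\cdot y\big]dt .
\]
The integrand is $\Delta_t(z_h(u)(t))+O(|y|^2+|y||w-u|)$, so \eqref{lip} gives \eqref{inc1}. By \eqref{inc1} and \eqref{lip},
\[
j_h(u^{s+\delta})-j_h(u^s)=\int_s^{s+\delta}\Delta_t(z_h(u^t)(t))\,dt+O(\delta^2).
\]
Summing over a partition of $I$ and letting $\delta\to0$ proves \eqref{inc2}. For $j$, replace $\E_{\pm\nu}$ by zero.
\end{proof}

We shall often use that, on bounded sets, $\Delta_t$ is Lipschitz with constant $C|w(t)-u(t)|$.

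\section{Second order analysis}\label{sec4}

\subsection{Growth of the Hamiltonian}

\begin{lem}\label{lemH}
Under Assumption 1, for almost every $t$ and all $v\in U(t)$,
\begin{equation}\label{growH}
H(t,\bar z(t),v)-H(t,\bar z(t),\bar u(t))\ge\gamma|v-\bar u(t)|^2 .
\end{equation}
Consequently, $|\mathcal M[\zeta]-\bar u|\le C|\zeta-\bar z|$ a.e.\ for $\zeta$ in a bounded set. Under Assumption 3, \eqref{growH} holds with the right-hand side $\gamma\Gamma(t,v)$, and there is $\gamma_1>0$ such that
\begin{equation}\label{growL1}
j(u)\ge j(\bar u)+\gamma_1\|u-\bar u\|_1^2\qquad\forall\,u\in\N .
\end{equation}
\end{lem}

\begin{proof}
Take countably many measurable functions $w$ whose values are dense in every $U(t)$. Under Assumption 1 we take the projections of rational points onto $U(t)$, and under Assumption 3 we take constants. Replace $\bar u$ by $w$ on $(t,t+\delta)$, and use the growth condition and \eqref{inc1} for $j$. Dividing by $\delta$ and letting $\delta\to0$ at Lebesgue points proves both pointwise inequalities. For $v=\mathcal M[\zeta](t)$, the left side of \eqref{growH} is at most $C|\zeta(t)-\bar z(t)||v-\bar u(t)|$, which gives the bound on $\mathcal M$.

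For \eqref{growL1}, let $S=\{t:\Gamma(t,u(t))<|u(t)-\bar u(t)|^2\}$. On $S$ we have $\Gamma\ge\min_l|t-\tau_l|$, so $|S|^2\le C\int_S\Gamma\,dt$. It remains to note that $\|u-\bar u\|_1\le C|S|+C\|u-\bar u\|_{L^2(I\setminus S)}$.
\end{proof}

\subsection{Regularity of the optimal solution}

An index $i$ is \emph{free} at $t$ if $a_i<\bar u_i(t)<b_i$. A set $F$ of indices is \emph{admissible} at $t$ if it consists of free indices and at most one index $i$ with $t\in Z_i$. A subscript $F$ selects the components in $F$.

\begin{lem}\label{lemreg}
Let Assumption 1 hold, let $f,g\in C^{k+3}$ with $k\ge2$, and suppose that $\rho=\infty$ or that $\bar u$ is continuous.
\begin{itemize}
\item[(i)] The control $\bar u$ is Lipschitz, and $\bar z\in W^{2,\infty}(I)$.
\item[(ii)] Let $F$ be admissible at $t_*$. On a ball around $(t_*,\bar z(t_*))$ there is a $C^{k+2}$ function $\phi(t,z)$, equal to $\bar u(t_*)$ at the center, such that
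\[
\pa_{u_F}H(t,z,\phi)=0,\qquad\phi_{F^c}=\bar u_{F^c}(t_*).
\]
Moreover, $\bar u(t)=\phi(t,\bar z(t))$ whenever $|t-t_*|\le\delta$, $\bar q_F(t)=0$ and $\bar u_{F^c}(t)=\bar u_{F^c}(t_*)$. The radius, the bound on $\|\phi\|_{C^{k+2}}$ and $\delta>0$ do not depend on $t_*$ or $F$.
\item[(iii)] If $\bar z\in W^{k,\infty}(I)$, then $\bar z^{(k)}$ has bounded variation.
\end{itemize}
\end{lem}

\begin{proof}
(i) For nearby $s,t$ we have $\bar u(s)\in U(t)$ and $\bar u(t)\in U(s)$. Adding the two instances of \eqref{growH} gives, for $s,t$ outside a null set,
\[
2\gamma|\bar u(t)-\bar u(s)|^2\le C|t-s||\bar u(t)-\bar u(s)|.
\]
So $\bar u$ has a Lipschitz representative, and $\bar z'=\Phi(\cdot,\bar z,\bar u)$ is Lipschitz. By continuity, \eqref{growH} now holds for every $t$. In particular, $\bar q_i(t)=0$ if $i$ is free at $t$.

(ii) We have $\bar q_F(t_*)=0$. If $\xi$ is supported in $F$, then $\xi$ or $-\xi$ is a feasible direction at $\bar u(t_*)$. Hence \eqref{growH} gives $\pa^2_{u_F}H\ge2\gamma$ at $(t_*,\bar z(t_*),\bar u(t_*))$. The implicit function theorem therefore applies with uniform constants. The identity for $\bar u(t)$ follows from its uniqueness statement and (i).

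(iii) Let $J$ be a closed interval of length at most $\delta$. For each relatively open face of $U$ that $\bar u$ visits on $J$, apply (ii) at one visiting time, with $F$ the set of free indices. This gives finitely many functions $\phi_\alpha$. At every $t\in J$, the vector $\bar z'(t)$ equals one of the values $\Phi(t,\bar z(t),\phi_\alpha(t,\bar z(t)))$. These functions of $t$ belong to $W^{k,\infty}(J)$, so Lemma \ref{select} applies to each component of $\bar z'$. Finitely many such intervals cover $[0,T]$ with overlaps.
\end{proof}

Under Assumptions 1 and 2, let $V$ be the step function that equals $h+\operatorname{Var}(\bar z^{(k)};I_n)$ on $I_n$. By (iii),
\begin{equation}\label{V}
h\le V\le C,\qquad\|V\|_p\le Ch^{1/p}.
\end{equation}
The one-sided Taylor polynomial $\pi\in P^k$ of $\bar z$ at $t_{n-1}$ has uniformly bounded derivatives, and
\begin{equation}\label{taylor}
|\bar z-\pi|+h|\bar z'-\pi'|\le Ch^kV\qquad\mbox{on } I_n .
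\end{equation}

\section{Existence and convergence results for the semi-discrete case}\label{sec5}

\subsection{Existence}

The argument follows an idea of Neustadt \cite{Neu}. We use a consequence of Aumann's theorem \cite{Aum} and Filippov's selection lemma; see \cite[Chapter 8]{AF}. Let $U(t)$ be a measurable family of nonempty compact sets, and let $\Theta(t,v)$ be a bounded function with values in a finite-dimensional space, measurable in $t$ and continuous in $v$. Then the integrals $\int_0^T\Theta(t,u(t))\,dt$, taken over all measurable selections $u$, form a compact set.

\begin{proof}[Proof of Theorem \ref{thm1}]
Take a minimizing sequence $u_l\in\N$. Along a subsequence, the solutions $(X,x_h)$ of \eqref{dg} converge in the finite-dimensional space $X_h^r\times X_h^r$ to some $(Y,y)$. With a basis $\{\varphi_i\}$ of $X_h^r$, put
\[
\Theta(t,v)=\big((f(t,y(t),v)\cdot\varphi_i(t))_i,\ g(t,y(t),v),\ |v-\bar u(t)|^2\big).
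\]
Along a further subsequence, $\int\Theta(t,u_l)\,dt\to\int\Theta(t,u)\,dt$ for some selection $u$. The last component shows that $u\in\N$. The first components show that $(Y,y)$ solves \eqref{dg} for $u$. The remaining one gives $j_h(u)=\lim j_h(u_l)$, so $u$ is a minimizer.

By Lemma \ref{lemlip}, $|j-j_h|\le Ch$ on $\U$. Hence every minimizer satisfies $j(\bar u_h)\le j(\bar u)+Ch$. Assumption 1 or \eqref{growL1} then gives $\|\bar u_h-\bar u\|_2\le\ep/2$ for small $h$. Thus the variations used in the proof of Lemma \ref{lemH} keep $\bar u_h$ in $\N$, and the same argument, with \eqref{inc1} for $j_h$, proves \eqref{pmp}.
\end{proof}

\subsection{A pointwise stability estimate}

The next lemma compares $\bar u_h$ with a control $u^*$ near $\bar u$. It measures the nonlocal part of the consistency error in $L^1$, although the growth is assumed in $L^2$.

\begin{lem}\label{lemstab}
Let Assumption 1 hold. Let $\|u^*-\bar u\|_\infty\le h$ and $v=\bar u_h-u^*$, and suppose that $u^*(t)$ and $\bar u(t)+v(t)$ lie in $U(t)$ a.e. Put
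\begin{align*}
\Delta_t(\zeta)&=H(t,\zeta,\bar u(t)+v(t))-H(t,\zeta,\bar u(t)),\\
\Delta_t^*(\zeta)&=H(t,\zeta,u^*(t)+v(t))-H(t,\zeta,u^*(t)).
\end{align*}
If a nonnegative $\beta\in L^1(I)$ satisfies
\begin{equation}\label{beta}
|\Delta_t^*(z_h(u^*)(t))-\Delta_t(\bar z(t))|\le\beta(t)|v(t)|\quad\mbox{a.e.},
\end{equation}
then $|v|\le C(\beta+\|\beta\|_1)$ a.e.
\end{lem}

\begin{proof}
Let $\kappa=\|v\|_1$ and $z^*=z_h(u^*)$. By \eqref{growH}, \eqref{pmp} and \eqref{lip},
\[
\gamma|v|^2\le\Delta_t(\bar z)-\Delta_t^*(\bar z_h)\le(\beta+C\kappa)|v| .
\]
Thus $|v|\le C(\beta+\kappa)$, and it remains to prove $\kappa\le C\|\beta\|_1$.

Let $S=\{\beta>\kappa\}$, $v_1=v1_S$ and $v_2=v-v_1$. Then $\|v_1\|_1\le C\|\beta\|_1$ and $\|v_2\|_\infty\le C\kappa$. Both $\bar u+v_2$ and $u^*+v_1$ lie in $\N$. Put $y_t=v_21_{(0,t)}$. Assumption 1, the minimality of $\bar u_h$ and \eqref{inc2} give
\begin{align*}
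\gamma\|v_2\|_2^2&\le[j(\bar u+v_2)-j(\bar u)]-[j_h(\bar u_h)-j_h(u^*+v_1)]\\
&=\int_{I\setminus S}\big[\Delta_t(z(\bar u+y_t)(t))-\Delta_t^*(z_h(u^*+v_1+y_t)(t))\big]dt .
\end{align*}
Fix $t$ and write $z(\bar u+y_t)(t)=\bar z(t)+\xi$, so that $|\xi|\le C\kappa$. By \eqref{lip} and \eqref{second},
\[
z_h(u^*+v_1+y_t)(t)=z^*(t)+\xi+O(\|\beta\|_1+h\kappa).
\]
Since $\pa_z\pa_uH$ is Lipschitz and $|z^*-\bar z|+|u^*-\bar u|\le Ch$, we also have
\[
\Delta_t(\bar z+\xi)-\Delta_t^*(z^*+\xi)=\Delta_t(\bar z)-\Delta_t^*(z^*)+O(h|\xi||v|).
\]
The integrand is therefore at most $C(\beta+\|\beta\|_1+h\kappa)|v_2|$. It follows that
\[
\kappa^2\le2\kappa\|v_1\|_1+2T\|v_2\|_2^2\le C\kappa\|\beta\|_1+Ch\kappa^2 ,
\]
which proves the claim for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By \eqref{Ebound} and \eqref{cons}, we have $|z_h(\bar u)-\bar z|\le C(E+\|E\|_1)$ and $|\hat z(\bar u)-\bar z|\le C\|E\|_1$. Apply Lemma \ref{lemstab} with $u^*=\bar u$ and $\beta=C(E+\|E\|_1)$, and then use \eqref{lip}. This gives \eqref{ptw}. Under Assumption 2, we have $E\le Ch^{r+1}$ if $r<k$, and $E\le Ch^kV$ by \eqref{taylor} if $r\ge k$. Now \eqref{V} gives \eqref{rate1}.
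\end{proof}

\subsection{The corrected method}

\begin{proof}[Proof of Theorem \ref{thm3}]
By Lemma \ref{lemH},
\[
\|u_h^\sharp-\bar u\|_\infty\le C\|z_h^\sharp-\bar z\|_\infty\le C\max_n|\hat z_h(t_n)-\bar z(t_n)|+Ch\|\hat z_h-\bar z\|_\infty .
\]
In view of \eqref{rate1}, it suffices to prove \eqref{rate3} and the nodal bound in \eqref{rate2}. For $r<k$ both follow from \eqref{rate1}. So let $r\ge k$, and put
\[
\eta:=\E_0\bar z',\qquad\beta:=h^{k+1}V+h^{r+1}.
\]
Then $|\eta|\le Ch^kV$, and $\eta$ has mean zero on each cell.

\medskip
\emph{Step 1: the direction of $\eta$.} Call a function $y$ on $I_n$ \emph{regular} if it differs by $O(h^kV)$ from a function whose $C^{k+1}$ norm is $O(1)$. Since $\E_0$ vanishes on $P^{r-1}$, such a function satisfies
\begin{equation}\label{regular}
|\E_0y|\le Ch\,(h^kV+h^{\min\{r,k+1\}})\le C\beta .
\end{equation}

Suppose first that $\bar I_n$ meets no junction set. For each $i$, the disjoint relatively open sets $\{t: i\mbox{ is free}\}$ and $\{\bar q_i\ne0\}$ cover $\bar I_n$, so one of them contains it. By Lemma \ref{lemreg}(ii), $\bar u=\phi(t,\bar z)$ on $I_n$ for a single $\phi$. Replacing $\bar z$ by $\pi$ from \eqref{taylor} shows that $\bar z'=\Phi(t,\bar z,\phi(t,\bar z))$ is regular. Hence
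\begin{equation}\label{plain}
|\eta|\le C\beta\qquad\mbox{on such cells.}
\end{equation}

Now let $I_n$ be a \emph{junction cell}, which means that there is $t_*\in\bar I_n\cap Z_i$ for some $i$. Let $F$ be the set of free indices at $t_*$, and let $A$ be the complement of $F\cup\{i\}$. For $l\ne i$, the continuous function $\operatorname{dist}(\bar u_l,\{a_l,b_l\})+|\bar q_l|$ is positive on the compact set $Z_i$. Hence there is a fixed $\delta_0>0$ such that, for small $h$,
\begin{equation}\label{margin}
\operatorname{dist}(\bar u_l,\{a_l,b_l\})\ge\delta_0\ \ (l\in F),\qquad|\bar q_l|\ge\delta_0\ \ (l\in A)\qquad\mbox{on }\bar I_n .
\end{equation}
Let $\phi_0$ and $\phi_1$ be the functions of Lemma \ref{lemreg}(ii) for $F$ and $F\cup\{i\}$. At each $t\in I_n$, either $\bar u_i(t)=\bar u_i(t_*)$ or $i$ is free. So $\bar u(t)$ equals $\phi_0(t,\bar z(t))$ or $\phi_1(t,\bar z(t))$.

Let $W(t,z)\in\R^{m\times m}$ and $S(t,z)\in\R^{m\times2d}$ be the averages of $\pa_u^2H(t,z,\cdot)$ and $\pa_z\pa_uH(t,z,\cdot)$ over the segment from $\phi_0(t,z)$ to $\phi_1(t,z)$. The block $W_{FF}$ is uniformly positive definite near $(t_*,\bar z(t_*))$. We may therefore define $C^{k+1}$ functions $\xi$ and $c$ there by
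\[
\xi_i=1,\qquad\xi_A=0,\qquad(W\xi)_F=0,\qquad c=S^{\top}\xi .
\]
The difference $y=\phi_1-\phi_0$ satisfies $y_A=0$ and $(Wy)_F=0$. Thus $y=y_i\xi$, and
\[
\Phi(t,z,\phi_1)-\Phi(t,z,\phi_0)=\JJ S^\top y=y_i\,\JJ c .
\]
Put $\Psi(t,z)=\Phi(t,z,\phi_0(t,z))$. Since $c\cdot\JJ c=0$, we obtain $c(t,\bar z)\cdot(\bar z'-\Psi(t,\bar z))=0$ on all of $I_n$. Denoting values at $(t_*,\bar z(t_*))$ by a subscript $*$, we get
\[
c_*\cdot\bar z'=c_*\cdot\Psi(t,\bar z)+\big(c_*-c(t,\bar z)\big)\cdot\big(\bar z'-\Psi(t,\bar z)\big).
\]
On the right, $\bar z'$ is multiplied by a factor of size $O(h)$. By \eqref{taylor}, replacing $(\bar z,\bar z')$ by $(\pi,\pi')$ changes the right side by $O(h^kV)$. Hence $c_*\cdot\bar z'$ is regular. The same operator $\E_0$ acts on all components of $\bar z'$, so \eqref{regular} gives
\begin{equation}\label{cancel}
|c_*\cdot\eta|=|\E_0(c_*\cdot\bar z')|\le C\beta\qquad\mbox{on junction cells.}
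\end{equation}

\emph{Step 2: a comparison control.} On a junction cell define
\[
w_F=((W_*)_{FF})^{-1}(S_*\eta)_F,\qquad w_{F^c}=0 ,
\]
and put $w=0$ on the other cells. Then $|w|\le Ch^kV$, and $w$ has mean zero on each cell. Let $u^*=\bar u+w$. For small $h$ we have $\|w\|_\infty\le h$, and by \eqref{margin} and \eqref{rate1} both $u^*$ and $\bar u_h-w$ take values in $U(t)$.

Put $e=z_h(u^*)-\bar z$ and $\hat e=\hat z(u^*)-\bar z$. By \eqref{lip}, \eqref{cons} and \eqref{V}, both $e$ and $\hat e'$ are $O(h^kV)$. Hence
\[
e=\hat e-\E_0\hat e'-\eta=\hat e-\eta+O(h^{k+1}V).
\]
The derivatives $\Phi_z(t)$ and $\Phi_u(t)$ of $\Phi$ along $(\bar z,\bar u)$ are Lipschitz in $t$. Taylor's formula therefore gives, on $I_n$,
\[
\hat e'=\Phi_z(t)\hat e+\omega+O(h^{k+1}V),\qquad\omega:=\Phi_u(t_n)w-\Phi_z(t_n)\eta .
\]
The function $M(t)=\int_0^t\omega\,ds$ vanishes at all nodes and is $O(h^{k+1}V)$. Thus $(\hat e-M)'=\Phi_z(\hat e-M)+O(h^{k+1}V)$. Lemma \ref{gron} and \eqref{V} give $\|\hat e-M\|_\infty\le Ch^{k+2}$, and therefore
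\begin{equation}\label{estar}
\max_n|\hat e(t_n)|\le Ch^{k+2},\qquad e=-\eta+O(h^{k+1}V).
\end{equation}

\emph{Step 3: consistency.} Let $v=\bar u_h-u^*$ and $R=\pa_uH(\cdot,z_h(u^*),u^*)-\bar q$. Outside the junction cells, \eqref{plain} and \eqref{estar} give $|R|\le C\beta$. On a junction cell, \eqref{estar} gives
\[
R=W_*w-S_*\eta+O(h^{k+1}V).
\]
By the choice of $w$, we have $|R_F|\le C\beta$. Since $\xi_*\cdot W_*w=0$, estimate \eqref{cancel} gives $|\xi_*\cdot R|\le C\beta$, and hence $|R_i|\le C\beta$.

For $l\in A$, \eqref{margin} and \eqref{rate1} show that $\pa_{u_l}H(t,\bar z_h,\bar u_h)\ne0$. By \eqref{pmp}, the $l$th component of $\bar u_h(t)$ is an endpoint of the $l$th factor of $U(t)$. It is close to the endpoint $\bar u_l(t)$, so the two coincide. Thus $v_A=0$, and $|R\cdot v|\le C\beta|v|$ on every cell. In the notation of Lemma \ref{lemstab},
\[
\Delta_t^*(z_h(u^*))-\Delta_t(\bar z)=R\cdot v+O\big((|e|+|w|)|v|^2\big)=O(\beta|v|),
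\]
because $|v|\le Ch$. That lemma and \eqref{V} now yield
\[
\|v\|_p\le C\|\beta\|_p\le Ch^{\min\{r+1,\,k+1+1/p\}} .
\]
If $m=1$, then $F$ is empty and $w=0$, so this is \eqref{rate3}. For any $m$, \eqref{lip} and \eqref{estar} give $|\hat z_h(t_n)-\bar z(t_n)|\le C\|v\|_1+Ch^{k+2}$, which is the nodal bound.
\end{proof}

\section{Convergence results for controls with jumps}\label{sec6}

\begin{proof}[Proof of Theorem \ref{thm4}]
Let $v=\bar u_h-\bar u$ and $\Delta_t(\zeta)=H(t,\zeta,\bar u_h(t))-H(t,\zeta,\bar u(t))$. By \eqref{growL1}, \eqref{inc2} and Lemma \ref{lemlip},
\[
\gamma_1\|v\|_1^2\le[j(\bar u_h)-j(\bar u)]-[j_h(\bar u_h)-j_h(\bar u)]\le Ch\|v\|_1 .
\]
This proves the first claim and shows that $\|\bar z_h-\bar z\|_\infty\le Ch$. From now on $\nu=0$ and $r\ge1$.

\medskip
\emph{Step 1: the values of $\bar u_h$.} Lemma \ref{lemH} and \eqref{pmp} give
\[
\gamma\Gamma(t,\bar u_h(t))\le\Delta_t(\bar z)-\Delta_t(\bar z_h)\le Ch|v(t)| .
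\]
Let $\Omega$ be the union of the cells within distance $C_0h$ of a jump, so that $|\Omega|\le Ch$. If the constant $C_0$ is large enough, then outside $\Omega$ the minimum defining $\Gamma$ must be $|v|^2$. Hence $|v|\le Ch$ there.

Consider the part of $\Omega$ near one jump $\tau$, with limits $u^\pm$. Letting $t\to\tau$ from either side in Lemma \ref{lemH} gives, for both signs,
\[
H(\tau,\bar z(\tau),y)-H(\tau,\bar z(\tau),u^\pm)\ge\gamma\operatorname{dist}(y,\{u^-,u^+\})^2\qquad\forall\,y\in U .
\]
Take $y=\bar u_h(t)$ and the nearer of the points $u^\pm$. By \eqref{pmp}, the left side is at most $Ch|y-u^\pm|$. So $\bar u_h(t)$, like $\bar u(t)$, lies within $Ch$ of $u^-$ or $u^+$.

\medskip
\emph{Step 2: the direction of the error.} Put
\[
c=\pa_zH(\tau,\bar z(\tau),u^+)-\pa_zH(\tau,\bar z(\tau),u^-).
\]
Let $u$ be any control with $u(t)\in\{\bar u(t),\bar u_h(t)\}$ a.e. Then $z(u)=\bar z+O(h)$. By Step 1, on a cell of $\Omega$ near $\tau$,
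\[
z(u)'=\Phi(\tau,\bar z(\tau),u^-)+\sigma(t)\JJ c+O(h)
\]
for a measurable $\sigma$ with values in $\{0,1\}$. On a cell outside $\Omega$, the function $z(u)'$ is constant up to $O(h)$, and we put $\sigma=0$. As $\E_0$ annihilates constants, $\RR z(u)'=(\E_0\sigma)\JJ c+O(h^2)$. Here $|\E_0\sigma|\le Ch1_\Omega$, so $\|\RR z(u)'\|_1\le Ch^2$. By \eqref{cons},
\begin{equation}\label{dir}
z_h(u)-z(u)=-(\E_0\sigma)\JJ c+O(h^2),\qquad\hat z(u)-z(u)=O(h^2).
\end{equation}

\emph{Step 3: conclusion.} Let $S$ be the set of $t\in\Omega$ at which $\bar u_h(t)$ and $\bar u(t)$ are near the same point $u^\pm$. Put $v_1=v1_S$, $v_2=v-v_1$ and $y_t=v_21_{(0,t)}$. Then $\|v_1\|_1\le Ch^2$. By \eqref{growL1}, the minimality of $\bar u_h$ and \eqref{inc2},
\begin{align*}
\gamma_1\|v_2\|_1^2&\le[j(\bar u+v_2)-j(\bar u)]-[j_h(\bar u_h)-j_h(\bar u+v_1)]\\
&=\int_{I\setminus S}\big[\Delta_t(z(\bar u+y_t)(t))-\Delta_t(z_h(\bar u+v_1+y_t)(t))\big]dt .
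\end{align*}
Outside $\Omega$, the two arguments of $\Delta_t$ differ by $O(h^2)$, by \eqref{lip} and \eqref{dir}. On $\Omega\setminus S$ they differ by an $O(h)$ multiple of $\JJ c$, plus $O(h^2)$. There the gradient of $\Delta_t$ between the two arguments is $\pm c+O(h)$, and $|v|$ is bounded from below. Since $c\cdot\JJ c=0$, the integrand is $O(h^2|v|)$ in both cases. Hence $\|v_2\|_1\le Ch^2$, and so $\|v\|_1\le Ch^2$. The bound on $\hat z_h$ follows from \eqref{lip} and \eqref{dir}.
\end{proof}

By \eqref{inc1}, the two consequences of Assumption 3 in Lemma \ref{lemH} together imply its growth condition, with a smaller $\gamma$. This makes it easy to apply to bang-bang controls. Let $f,g\in C^2$ be affine in $u$, let $U$ be the set of vertices of a box, and let \eqref{growL1} hold. Suppose that $\bar u$ has finitely many switches, one component at a time. Suppose also that each $|\bar q_i|$ vanishes only at the switches of $\bar u_i$, and grows at least linearly near them. Then $\sum_i|\bar q_i(t)||v_i-\bar u_i(t)|\ge\gamma\Gamma(t,v)$ on $U$ for some $\gamma>0$, and Theorem \ref{thm4} applies.

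\section{Examples}\label{sec7}

In all examples $T=1$, $\tau=1/2$ and $\rho=\infty$. The data are polynomials, cut off for large $|x|$ so that \eqref{data} holds. We use meshes of size $h$ that contain the cell $I_*=(\tau-\theta h,\tau+(1-\theta)h)$, where $\theta\in(0,1)$ is fixed. On the reference cell $(0,1)$ we write $u_\theta(s)=(s-\theta)_+$. We put $v=\bar u_h-\bar u$, and $c_0$ denotes a positive constant.

\subsection{One junction}

Let $U=[0,1]$, $x'=u$, $x_0=-1/8$ and $g=g_0+\frac12(u-t+\tau)^2$. We treat two cases together:
\[
\nu=1,\quad g_0=xu,\quad\mu=1;\qquad\qquad\nu=0,\quad g_0=txu+\tfrac12x^2,\quad\mu=2 .
\]
Let $r\ge\mu+1$. In both cases $j(u)=\frac12x(1)^2+\frac12\|u-t+\tau\|_2^2$ up to a constant. So $\bar u=(t-\tau)_+$, and Assumptions 1 and 2 hold with $k=2$. By Lemma \ref{lemE}, $j_h-j$ is the sum over the cells of
\[
\tfrac12(u,\ell_n)_{I_n}^2\qquad\mbox{or}\qquad-((t-t_n)u+Ku,\E_0u)_{I_n}+\tfrac12\|\E_0u\|_{L^2(I_n)}^2 ,
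\]
respectively. We write this sum as $\frac12(u,Qu)_I$. On $I_n$, the operator $Q$ is $h_n^\mu$ times the rescaling of a symmetric operator $\hat Q$ on $(0,1)$, which has a bounded kernel and annihilates $P^1$.

The function $D(\theta)=\frac12(u_\theta,\hat Qu_\theta)$ vanishes at $1$ and is positive for $\theta<1$ close to $1$. This is clear for $\nu=1$. For $\nu=0$ put $y=PKPu_\theta$ and $\alpha=\int_0^1u_\theta$. Then
\[
D(\theta)=\int_0^1(s-1)u_\theta\,y\,ds+\tfrac12\|y\|_2^2 .
\]
The first term is $O((1-\theta)\alpha^2)$. The second is at least $c_0\alpha^2$, because $(u_\theta,y)=\alpha^2/2$ forces $\|y\|_\infty\ge\alpha/2$. We can therefore fix $\theta$ with $D'(\theta)=-\int_\theta^1\hat Qu_\theta\,ds\ne0$.

Let $e_1=\int_0^1v\,dt$, the nodal error of the state at $t=1$. The control $\bar u_h$ is the projection of $t-\tau-e_1-Q\bar u_h$ onto $[0,1]$. Theorems \ref{thm2} and \ref{thm3} give $\|v\|_\infty\le Ch^{\mu+1}$ and $\|v\|_1\le Ch^{\mu+2}$. Hence $v=-(e_1+Q\bar u_h)1_{t>\tau}$ for $|t-\tau|>Ch^{\mu+1}$, and
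\[
\|v+(e_1+Q\bar u)1_{t>\tau}\|_1\le Ch^{\mu+3}.
\]
The function $Q\bar u$ is supported in $I_*$. Integrating over $I_*$ and over $I$ shows that both $\int_{I_*}v\,dt$ and $\frac32e_1$ equal $D'(\theta)h^{\mu+2}+O(h^{\mu+3})$. With H\"older's inequality we conclude that
\[
\|v\|_p\ge c_0h^{\mu+1+1/p},\qquad|e_1|\ge c_0h^{\mu+2}.
\]
Thus, for $k=2$, the orders $2+1/p$ and $3$ of the DG method are sharp for every $r\ge2$. The orders $3+1/p$ and $4$ of the corrected method are sharp for every $r\ge3$.

\subsection{A common junction}

Let $\nu=0$, $r\ge3$, $U=[0,1]^2$, $x'=u\in\R^2$ and $x_0=0$. With $s=t-\tau$, take
\[
g=x_1u_2+\tfrac12|u-y|^2,\qquad y=\big(s+\tfrac18-\tfrac12s^2,\ s+\tfrac12s^2\big).
\]
The cost is strongly convex, its minimizer is $\bar u=(s_+,s_+)$, and $Z_1=Z_2=\{\tau\}$. Theorem \ref{thm2} gives $\|v\|_1\le Ch^3$, so $x_{h,1}=\bar x_1-\E_0\bar u_1+O(h^3)$. The second component of $\bar u_h$ is the projection of $y_2-x_{h,1}$ onto $[0,1]$. Hence
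\[
\int_{I_*}v_2\,dt=h^3\int_\theta^1\E_0u_\theta\,ds+O(h^4).
\]
The kernel of $PKP$ is a polynomial that equals $1/2$ on the diagonal. So the last integral is $(\frac16-\frac14)(1-\theta)^3+O((1-\theta)^4)$, which is nonzero for $\theta$ near $1$. The nodal error of $x_2$ is then at least $c_0h^3$ at one end of $I_*$. The condition on the junction sets in Theorem \ref{thm3} therefore cannot be omitted.

\subsection{A jump}\label{exjump}

Let $\nu=1$, $r\ge0$, $U=[0,1]$ and $\chi(u)=3u^2-2u^3$. Take
\[
x'=\chi(u),\qquad x_0=-\tfrac12,\qquad g=(x+\tau-t)\chi(u)+u^2(1-u)^2 .
\]
For $\bar u=1_{t>\tau}$ and $u\in\U$ we have
\[
j(u)-j(\bar u)=\tfrac12x(1)^2+\int_0^1\big[|t-\tau|\,\chi(|u-\bar u|)+u^2(1-u)^2\big]dt .
\]
The integrand is at least $\Gamma(t,u)/4$, so Assumption 3 holds. Moreover, $j_h(u)-j(u)=\frac12\sum_n(\chi(u),\ell_n)_{I_n}^2$.

Let $\Lambda(\theta)=\int_\theta^1\ell\,ds$, with $\ell$ the Legendre polynomial of the reference cell, and fix $\theta$ with $(\Lambda^2)'(\theta)\ne0$. For the shifted step $u=1_{t>\tau+\delta h}$,
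\[
j_h(u)-j_h(\bar u)=\tfrac12h^2\big[\Lambda(\theta+\delta)^2-\Lambda(\theta)^2\big]+\delta^2h^2 .
\]
This is at most $-c_0h^2$ for a small fixed $\delta$ of the right sign. On the other hand,
\[
j_h(\bar u_h)-j_h(\bar u)\ge-Ch\|\chi(\bar u_h)-\chi(\bar u)\|_1\ge-Ch\|v\|_2^2 .
\]
Hence $\|v\|_1\ge\|v\|_2^2\ge c_0h$. The DG method has exactly first order in $L^1$ here, whatever its degree.

This example also satisfies the hypotheses of \cite{CC} with $k=1$, because $j''(\bar u)(w,w)\ge2\|w\|_2^2$. The shifted step has the same variation as $\bar u$, so the lower bound applies to the discrete minimizer constructed there. Thus \eqref{old} can fail for minimizers in an $L^2$-ball when $\bar u$ jumps. By Theorem \ref{thm2}, it holds for minimizers in a small $L^\infty$-ball.

\appendix

\section{A Gronwall-type inequality}

\begin{lem}\label{gron}
Let $y\in W^{1,1}(I)$ vanish at $0$ or at $T$, and suppose that $|y'|\le L(|y|+|\E_\nu y'|)+\psi$ a.e., where $\nu\in\{-1,0,1\}$. For small $h$,
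\[
\|y\|_\infty+\|\E_\nu y'\|_\infty+\|y'\|_1\le C\|\psi\|_1 .
\]
\end{lem}

\begin{proof}
Let $y(0)=0$, the other case being symmetric, and put $s_n=\|y'\|_{L^1(0,t_n)}$. By \eqref{Ebound}, $|y|+|\E_\nu y'|\le Cs_n$ on $I_n$. Hence $(1-Ch_n)s_n\le s_{n-1}+\|\psi\|_{L^1(I_n)}$. If $Ch\le1/2$, induction gives $s_N\le e^{2CT}\|\psi\|_1$.
\end{proof}

\section{Selections of finitely many smooth functions}

For $k=2$, the next lemma is a special case of the mixing lemma for differences of convex functions \cite{VZ}.

\begin{lem}\label{select}
Let $J$ be a compact interval and $k\ge2$. Let $y\in W^{k-1,\infty}(J)$ and $y_1,\dots,y_L\in W^{k,\infty}(J)$ be real functions with $y(t)\in\{y_1(t),\dots,y_L(t)\}$ for all $t$. Then $y^{(k-1)}$ has bounded variation.
\end{lem}

\begin{proof}
Every $t$ is a limit of points $s\ne t$ at which $y(s)=y_\alpha(s)$ for one fixed $\alpha$. If $k>2$, this gives $y(t)=y_\alpha(t)$ and $y'(t)=y_\alpha'(t)$. So the derivatives satisfy the hypothesis with $k-1$ in place of $k$, and we may assume $k=2$.

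Write $\delta_s^2w=w(t+s)-2w(t)+w(t-s)$ for an interior point $t$. Each $|y_\alpha-y_{\alpha'}|$ is a maximum of two $W^{2,\infty}$ functions, so $\delta_s^2|y_\alpha-y_{\alpha'}|\ge-Cs^2$. For small $s$, continuity provides $\alpha,\alpha'$ with
\[
y(t+s)=y_\alpha(t+s),\qquad y(t-s)=y_{\alpha'}(t-s),\qquad y_\alpha(t)=y_{\alpha'}(t)=y(t).
\]
For these indices,
\[
\delta_s^2y=\delta_s^2y_{\alpha'}+(y_\alpha-y_{\alpha'})(t+s)\ge-Cs^2-\delta_s^2|y_\alpha-y_{\alpha'}| .
\]
Let $Y=\sum_{\alpha,\alpha'}|y_\alpha-y_{\alpha'}|+C_1t^2$ with $C_1$ large. Then $Y$ and $y+Y$ have positive second differences at each interior point, for all small $s$. After subtracting any affine function, they have no interior local maximum, so both are convex. They are also Lipschitz. Hence $y'$ is a difference of two bounded monotone functions.
\end{proof}

\end{document}
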